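# EXACT UPPER AND LOWER CLASSES FOR THE MAXIMAL DEVIATION OF FIXED DESIGN LOCAL POLYNOMIAL REGRESSION UNDER MIXING CONDITIONS

Claude

*Autonomous unpublished manuscript*

Key Words: local polynomial fitting; fixed design; strong mixing; law of the logarithm; series test.

## ABSTRACT

Local polynomial estimators of a regression function and its derivatives are studied on an interior interval, for a fixed design, a regularly varying bandwidth and stationary strongly mixing errors. The errors have positive long-run variance and satisfy one summability condition, which in the independent case is necessary even for the usual uniform rate. When the errors form a single sequence, the exact constant in that rate is found. Under additional smoothness and nondegeneracy conditions on the kernel and the design, the almost sure upper and lower classes of the standardized maximal deviation are determined by two explicit series tests.

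These results extend to a prewhitened estimator. Triangular arrays with independent rows are shown to need a stronger condition and to obey different laws.

## 1. INTRODUCTION AND DEFINITIONS

Suppose that responses are observed according to

$$Y_{t,n}=m(x_{t,n})+\varepsilon_{t,n},\qquad F(x_{t,n})=\frac{t-1}{n-1},\qquad 1\le t\le n,\tag{1.1}$$

where $F$ is the distribution function of a design density $f$ on $[0,1]$. The errors come from a strictly stationary centred process $\{\epsilon_t\}$ with finite variance, whose mixing coefficients

$$\alpha(l)=\sup\{|P(B\cap B')-P(B)P(B')|:\ B\in\sigma(\epsilon_t,\,t\le0),\ B'\in\sigma(\epsilon_t,\,t\ge l)\}$$

tend to zero. Almost sure statements depend on how samples of different sizes are linked. Unless otherwise stated, $\varepsilon_{t,n}=\epsilon_t$; this is the *sequence model*. In the *array model* it is only known that the $n$th row of errors has the law of $(\epsilon_1,\dots,\epsilon_n)$.

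Fix integers $0\le j\le p$, a kernel $K$ and bandwidths $h_n$. Write $b_n=nh_n$, $v_t=(x_{t,n}-x)/h_n$ and $\vec v=(1,v,\dots,v^p)^\top$, with coordinates numbered from $0$ to $p$. The local polynomial regression (LPR) estimator of $m^{(j)}(x)$ is

$$\hat m_n^{(j)}(x)=\frac{j!}{h_n^j}\Big[\Gamma_n(x)^{-1}\frac1{b_n}\sum_{t=1}^nK(v_t)\vec v_tY_{t,n}\Big]_j,\qquad \Gamma_n(x)=\frac1{b_n}\sum_{t=1}^nK(v_t)\vec v_t\vec v_t^{\top}.\tag{1.2}$$

Francisco-Fernández, Vilar-Fernández and Vilar-Fernández proved in (1), under moment and mixing conditions, that on a compact set $A$

$$\sup_{x\in A}|\hat m_n^{(j)}(x)-m^{(j)}(x)|=O(h_n^{p+1-j})+O\Big(\sqrt{\ln n/(nh_n^{2j+1})}\Big)\quad\text{almost surely.}\tag{1.3}$$

The aim here is to replace this bound by an exact description. Let $\Gamma=\int K(v)\vec v\vec v^{\top}dv$, let $K_j(v)=j![\Gamma^{-1}\vec v]_jK(v)$ be the equivalent kernel, and let $\sigma^2=\sum_{l\in\mathbb Z}\operatorname{Cov}(\epsilon_0,\epsilon_l)$. For an interval $A$ of length $|A|$, define

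$$\sigma_n(x)=\frac{\sigma\|K_j\|_2}{\sqrt{nh_n^{2j+1}f(x)}},\qquad Z_n(x)=\frac{\hat m_n^{(j)}(x)-E\hat m_n^{(j)}(x)}{\sigma_n(x)},$$

$$M_n=\sup_{x\in A}|Z_n(x)|,\qquad c_0=\frac{|A|\,\|K_j'\|_2}{\pi\|K_j\|_2}.$$

Under assumptions A.1–A.5 of Section 2, whose moment and mixing requirement is weaker than that of (1), Theorem 1 gives the exact constants in (1.3). The main result, Theorem 2, also uses a smoothness condition A.6 and a nondegeneracy condition A.7. For monotone $\mu_n$, it shows that the convergence or divergence of

$$\sum_n\frac{\sqrt{\ln n}}{n}\,\mu_ne^{-\mu_n}$$

decides whether $M_n^2$ crosses the boundary $2\ln\{c_0/(h_n\mu_n)\}$ infinitely often. This covers both upper boundaries ($\mu_n\downarrow0$) and lower boundaries ($\mu_n\uparrow\infty$).

Several lines of earlier work are relevant. Bounds of the order (1.3) for mixing data were obtained for random designs by Masry in (3), Hansen in (4) and Kristensen in (5), and recently for fixed designs by Matsuoka and Torrent in (6). For independent data, the Gumbel limit of a maximal deviation goes back to Bickel and Rosenblatt (7), and exact first-order almost sure constants were given by Einmahl and Mason in (8).

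Wu and Zhao in (9) obtained the Gumbel limit for a trend with dependent errors by strong approximation. Under strong mixing, Merlevède and Rio in (10) proved such an approximation with error $O(n^{1/r}(\ln n)^{1/2-1/r})$ for $2<r<3$. Under physical dependence, the error $o(n^{1/r})$ was reached in (11) and, with sharp conditions, by Li and Wu in (12), who also deduce the first-order law for moving sums. Upper and lower classes have been studied for increments of the Wiener process in (13), (14) and (15), and for partial maxima of independent variables in (16). Series tests for $M_n$ do not appear to be available, even for independent Gaussian errors.

Theorem 2 does not follow by direct use of a strong approximation, even an optimal one. An error $o(n^{1/r})$ transfers the Gumbel limit when $b_n\ge cn^{2/r}\ln n$. For independent errors with $r$ moments, Theorem 2 holds down to $b_n=cn^{2/r}/\ln n$, where that error determines only the leading term of $M_n$. The proof uses instead a coupling that may fail on a sparse set of windows, and shows that the maximum is not attained there.

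Some ingredients are borrowed. Blocking combined with Rio's coupling is used as in (1). The idea that Gaussian approximation is needed only above a threshold appears, in another form, in (17). The Gaussian field is the scale-space field of Siegmund and Worsley (18). Its analysis uses the classical cosine process and double-sum arguments (see (19)), and the constant $2\Phi(a/2)$ of Hüsler and Reiss (20).

Section 2 treats the LPR estimator and Section 3 the prewhitened estimator of (2). Section 4 contains the proofs.

## 2. EXACT ALMOST SURE BEHAVIOUR OF THE LPR ESTIMATOR

The estimation error is the sum of a bias and of $\sigma_n(x)Z_n(x)$. The process $Z_n$ is first replaced by a Gaussian process, whose extremes are then studied jointly in $x$ and $n$. As in (21), tails and dependence are measured by

$$Q(u)=\inf\{x\ge0:P(|\epsilon_0|>x)\le u\},\qquad \alpha^{-1}(u)=\min\{l\ge1:2\alpha(l)\le u\},$$

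and $R(u)=\alpha^{-1}(u)Q(u)$. Put

$$\Lambda(x)=\frac1x\int_0^1Q(u)I(R(u)>x)\,du,\qquad \lambda_n=\sqrt{b_n\ln n}.$$

The assumptions are these.

**A.1.** $K$ is symmetric, nonnegative, Lipschitz, not identically zero, and supported in $[-1,1]$.

**A.2.** $n\ln(h_n/h_{n+1})\to\phi$ for some $0<\phi<1$.

**A.3.** $f$ is continuous and positive on $[0,1]$, and $A\subset(0,1)$ is a compact interval with $|A|>0$.

**A.4.** $m^{(p+1)}$ is continuous on $[0,1]$.

**A.5.** $\sum_n\Lambda(\lambda_n)<\infty$ and $\sigma^2>0$.

**A.6.** $K'$ has a version of bounded variation, and $f$ is continuously differentiable on $[0,1]$.

**A.7.** The function $D=1-\phi-Ff'/f^2$ is nonzero almost everywhere on $A$.

In the array model, A.5 is replaced by

**A.5′.** $\sum_nn\Lambda(\lambda_n)<\infty$ and $\sigma^2>0$.

Assumption A.2 covers $h_n=cn^{-\phi}(\ln n)^\beta$. Assumption A.6 allows the Epanechnikov, triangular and biweight kernels. Assumption A.7 holds for the uniform design, for every nonincreasing $f$, and for every $f$ analytic on $[0,1]$. Regular variation of $h_n$, continuity of $f$, the restriction to an interior interval and $\sigma^2>0$ are not listed among the hypotheses of the main theorem of (1). They are imposed here to obtain exact constants.

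The series condition in A.5 follows from the hypotheses of (1). Indeed, let $\delta$ be the moment order there, $\bar M_n$ the truncation level, and $\bar b_n=\lambda_n/(\bar M_n\ln n)\to\infty$ the block length. If $R(u)>\lambda_n$, then $Q(u)>\bar M_n$ or $u<2\alpha(\bar b_n)$. Hence, for large $n$,

$$\Lambda(\lambda_n)\le\bar M_n^{-\delta}E|\epsilon_0|^\delta+2\alpha(\bar b_n),$$

and both terms are summable under those hypotheses.

If $E|\epsilon_0|^\delta<\infty$ and $\alpha(l)=O(l^{-\theta})$, then $Q(u)\le Cu^{-1/\delta}$ and $R(u)\le Cu^{-1/\delta-1/\theta}$, so $\Lambda(x)=O(x^{-\delta(1+\theta)/(\delta+\theta)})$. For $\phi<1-2/\delta$, the series in A.5 therefore converges when

$$\theta>\theta^*=\frac{(1+\phi)/2}{(1-\phi)/2-1/\delta}.\tag{2.1}$$

The corresponding numerator in (1) is $5(1+\phi)/2+3/\delta$. The series also converges if $\int_0^1QR^{r-1}<\infty$ and $b_n\ge cn^{2/r}/\ln n$ for some $r>2$.

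In what follows, $N=2^k$, $S(t)=\sum_{1\le i\le t}\epsilon_i$, and $\operatorname{osc}_J$ denotes oscillation over $J$. The parameter $\kappa$ equals $0$ under A.5 and $1$ under A.5′.

**PROPOSITION 1.** Assume A.2 and either A.5 or A.5′, and fix $C_0\ge1$ and $\zeta>0$. On an extension of the probability space there are a standard Wiener process $W$, a number $\eta>0$ and events $\Omega_k$ with $\sum_kN^\kappa P(\Omega_k^c)<\infty$, with the following property. On $\Omega_k$, every interval $J\subset[N/C_0,2N]$ of length at most $C_0b_N$ satisfies $\operatorname{osc}_JW\le C\lambda_N$ and at least one of

$$\operatorname{osc}_J(S-\sigma W)\le b_N^{1/2}N^{-\eta},\qquad \operatorname{osc}_JS+\operatorname{osc}_JW\le\zeta\lambda_N.\tag{2.2}$$

Extend $W$ to a two-sided Wiener process. With $g=K_j/\|K_j\|_2$, set

$$G(s,y)=\int e^{-y/2}g(e^{-y}(t-s))\,dW(t),$$

$$Z_n^\circ(x)=G\big(nF(x),\ln(b_nf(x))\big),\qquad M_n^\circ=\sup_{x\in A}|Z_n^\circ(x)|.$$

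**PROPOSITION 2.** Assume A.1–A.3 and either A.5 or A.5′. Then $W$ and $\Omega_k$ can be chosen so that, on $\Omega_k$, for all $N\le n<2N$ and $x\in A$,

$$|Z_n(x)-Z_n^\circ(x)|\le r_n\quad\text{or}\quad\max(|Z_n(x)|,|Z_n^\circ(x)|)\le\sqrt{\phi\ln n},\tag{2.3}$$

where $r_n=o(\sqrt{\ln n})$ is nonrandom. If A.6 also holds, it can be arranged that on $\Omega_k$, for some $c>0$,

$$|M_n^2-(M_n^\circ)^2|\le n^{-c},\qquad N\le n<2N.\tag{2.4}$$

The next result concerns only the Gaussian field. Write $u_n(\mu)=[2\ln\{c_0/(h_n\mu)\}]^{1/2}$.

**PROPOSITION 3.** Assume A.1–A.3 and A.6. Uniformly for $N\le n<2N$ and $N^{-2}\le\mu\le3\ln N$,

$$P(M_n^\circ\le u_n(\mu))=\exp\{-\mu(1+O(k^{-1/32}))\}+O(e^{-ck^2}).\tag{2.5}$$

If A.7 also holds, then for large $k$, uniformly in the indicated ranges,

$$P\big(M_n^\circ>u_n(\mu)\text{ for some }n\in[N,2N)\big)\asymp\sqrt k\,\mu,\qquad k^{-2}\le\mu\le k^{-1},\tag{2.6}$$

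$$P\big(M_n^\circ\le u_n(\mu)\text{ for some }n\in[N,2N)\big)\asymp\sqrt k\,\mu e^{-\mu},\qquad\ln k\le\mu\le2\ln k.\tag{2.7}$$

The first theorem is the exact form of (1.3). Let $B_j=\int v^{p+1}K_j(v)\,dv/(p+1)!$.

**THEOREM 1.** Under A.1–A.5, almost surely,

$$\begin{aligned}\sup_{x\in A}|\hat m_n^{(j)}(x)-m^{(j)}(x)|={}&\max_{x\in A}\Big\{h_n^{p+1-j}|B_jm^{(p+1)}(x)|+\sigma_n(x)\sqrt{2\ln(1/h_n)}\Big\}\\&+o\Big(h_n^{p+1-j}+\sqrt{\ln n/(nh_n^{2j+1})}\Big).\end{aligned}$$

The main result describes the fluctuations of $M_n$ around its leading term.

**THEOREM 2.** Assume A.1–A.7.

(i) If $\mu_n>0$ is nonincreasing, then

$$P\Big(M_n^2>2\ln\frac{c_0}{h_n\mu_n}\ \text{infinitely often}\Big)$$

is $0$ or $1$ according as $\sum_nn^{-1}\sqrt{\ln n}\,\mu_n$ converges or diverges.

(ii) If $\mu_n\ge1$ is nondecreasing, then

$$P\Big(M_n^2<2\ln\frac{c_0}{h_n\mu_n}\ \text{infinitely often}\Big)$$

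is $0$ or $1$ according as $\sum_nn^{-1}\sqrt{\ln n}\,\mu_ne^{-\mu_n}$ converges or diverges.

(iii) For every real $y$, $P(M_n^2-2\ln(c_0/h_n)\le2y)\to\exp(-e^{-y})$. This part does not need A.7.

If $\phi>1/(2p+3)$, all three statements remain true when $E\hat m_n^{(j)}$ is replaced by $m^{(j)}$ in the definition of $M_n$.

Taking $\mu_n=(\ln n)^{-\beta}$ in (i) and $\mu_n=\beta\ln\ln n$ in (ii), for large $n$, gives the critical value $\beta=3/2$ in both cases. This proves the following.

**COROLLARY 1.** Under A.1–A.7, almost surely,

$$\limsup_{n\to\infty}\frac{M_n^2-2\ln(1/h_n)}{\ln\ln n}=3,$$

$$\liminf_{n\to\infty}\big\{M_n^2-2\ln(1/h_n)+2\ln\ln\ln n\big\}=2\ln\frac{2c_0}3.$$

In the array model even the leading constant can change.

**THEOREM 3.** In the array model, under A.1–A.4, A.5′ and A.6, almost surely,

$$\limsup_{n\to\infty}\frac{M_n^2-2\ln(n/h_n)}{\ln\ln n}\le2,$$

$$\liminf_{n\to\infty}\big\{M_n^2-2\ln(1/h_n)+2\ln\ln n\big\}\ge2\ln c_0.$$

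In particular, (1.3) holds. Both inequalities are equalities when the rows are independent.

The last result of this section shows in what sense the conditions on the errors are optimal.

**PROPOSITION 4.** Assume A.1–A.3.

(i) Let the $\epsilon_t$ be independent with $\sigma^2>0$. If A.5 fails, then $\limsup M_n/\sqrt{\ln n}=\infty$ almost surely. The same holds for an array with independent rows if A.5′ fails.

(ii) Let $\delta>2$, $\phi<1-2/\delta$ and $\delta/(\delta-2)<\theta<\theta^*$. There is an error process with $E|\epsilon_0|^\delta<\infty$, $\alpha(l)=O(l^{-\theta})$ and $0<\sigma^2<\infty$ such that $\liminf P(M_n\ge n^c)>0$ for some $c>0$.

Thus, for independent errors and under the remaining assumptions, either $M_n=O(\sqrt{\ln n})$ fails or all of Theorem 2 holds.

Part (i) also shows that (1.3), although stated in (1) for arrays, should be read in the sequence model, which is what the truncation argument there uses. Independent errors with $E|\epsilon_0|^3<\infty=E\epsilon_0^4$ and $h_n=n^{-1/5}$ satisfy the hypotheses of (1) but not A.5′.

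## 3. EXACT ALMOST SURE BEHAVIOUR OF THE FLPR ESTIMATOR

For $|\rho|\le1$, let $\hat m_{n,\rho}^{(j)}(x)$ be $j!h_n^{-j}$ times the $j$th coordinate of the vector $\vec\beta$ that minimizes

$$\sum_{t=2}^nK(v_t)\big\{Y_{t,n}-\rho Y_{t-1,n}-\vec\beta^{\top}(\vec v_t-\rho\vec v_{t-1})\big\}^2.$$

This is the generalized least squares estimator of (1) and (2), since their additional term $t=1$ has weight zero for $x\in A$ and large $n$. The feasible (FLPR) estimator is obtained by substituting an estimate $\hat\rho_n$ for $\rho$. The errors are still assumed to be mixing, but they need not be autoregressive.

**THEOREM 4.** Under A.1–A.5, for every $\rho_0\in(-1,1)$,

$$\sup_{-1\le\rho\le\rho_0}\ \sup_{x\in A}|\hat m_{n,\rho}^{(j)}(x)-\hat m_n^{(j)}(x)|=O\Big(\frac1{nh_n^{j+1}}\Big)\quad\text{almost surely.}\tag{3.1}$$

Consequently, if $|\hat\rho_n|\le1$ and $\limsup\hat\rho_n<1$ almost surely, then Theorems 1 and 2 and Corollary 1 hold for the FLPR estimator, under their respective assumptions and with the same centring and scaling.

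One admissible $\hat\rho_n$ is the lag-one autocorrelation of the LPR residuals at the design points in $A$. By Theorem 1 and the ergodic theorem, it converges almost surely to $\operatorname{Corr}(\epsilon_0,\epsilon_1)<1$.

## 4. PROOFS

Throughout, $N=2^k$ is large, and $c$ and $C$ are positive constants that may change from line to line. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. Symbols introduced inside a proof are local to it.

### PROOF OF PROPOSITION 1.

Three known results are needed.

**LEMMA 1.** (Theorems 1.1 and 6.2 of (21).) One has $|\operatorname{Cov}(\epsilon_0,\epsilon_l)|\le2\int_0^{2\alpha(l)}Q^2$ for $l\ge1$. Moreover, with $s_l^2=\sum_{1\le i,i'\le l}|\operatorname{Cov}(\epsilon_i,\epsilon_{i'})|$, for all $\nu\ge1$ and $x>0$,

$$P\Big(\max_{t\le l}|S(t)|\ge4x\Big)\le4\Big(1+\frac{x^2}{\nu s_l^2}\Big)^{-\nu/2}+\frac{4l}x\int_0^1Q\,I(R>x/\nu).$$

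**LEMMA 2.** (Theorem 4 of (22).) Let $X$ take values in an interval of length $d$, let $\mathcal A$ be a $\sigma$-field, and let $U$ be uniform on $[0,1]$ and independent of $\mathcal A\vee\sigma(X)$. There is an $\mathcal A\vee\sigma(X,U)$-measurable variable $X^*$, distributed as $X$ and independent of $\mathcal A$, with $E|X-X^*|\le2d\,\alpha(\mathcal A,\sigma(X))$.

**LEMMA 3.** (Sakhanenko (23).) Let $\nu>2$. Independent centred variables $X_1,\dots,X_l$ can be coupled with independent centred normal variables $X_i^\circ$ of the same variances so that

$$E\max_{t\le l}\Big|\sum_{i\le t}(X_i-X_i^\circ)\Big|^\nu\le C_\nu\sum_{i\le l}E|X_i|^\nu.$$

*Step 1: consequences of the series condition.* Put $a=(1-\phi)/2$ and $r=(1+\kappa)/a$, so that $r>2+\phi$. By A.2, $\lambda_n$ is eventually increasing and regularly varying with index $a$. Since $\Lambda$ is nonincreasing, condensation gives

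$$\sum_kN^{1+\kappa}\Lambda(c\lambda_N)<\infty\ \text{ for every }c>0,\qquad\Lambda(x)\le x^{-r+o(1)}.\tag{4.1}$$

Near zero, $Q\ge c$. Hence $R>cl$ on $(0,2\alpha(l))$ for large $l$, and so $\alpha(l)\le l\Lambda(cl)\le l^{1-r+o(1)}$.

Also, (4.1) implies $\int QR^{1+\phi}<\infty$. By Lemma 1,

$$\sum_{l\ge1}l^\phi|\operatorname{Cov}(\epsilon_0,\epsilon_l)|\le2\int_0^1Q^2(\alpha^{-1})^{1+\phi}<\infty.$$

Thus $\sigma^2$ is well defined, $s_l^2\le Cl$, and $\operatorname{Var}S(l)=\sigma^2l+O(l^{1-\phi})$. Lemma 1 now gives, for every $\nu\ge1$,

$$P(\operatorname{osc}_{[0,l]}S>x)\le C_\nu\{(l/x^2)^\nu+l\Lambda(c_\nu x)\}.\tag{4.2}$$

*Step 2: blocks.* Let $\gamma=\phi/(2r)$. The number $\eta$ will be small in terms of $\phi,\sigma,C_0,\zeta$, and $\nu$ will then be large in terms of $\eta$. Let $L$ be the largest power of $2$ not exceeding $N^{2a-6\eta}$, and set

$$q=\lceil N^{2a-\gamma}\rceil,\qquad\tau=N^{a-2\eta}.$$

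For every large $k$, cut $[N,2N]$ into *periods* of length $L$. Each consists of a main part of length $L-q$ followed by a gap of length $q$. Number all periods consecutively. Let $T_i$ and $H_i$ be the increment and the oscillation of $S$ on the $i$th main part. Call period $i$ *bad* if $H_i>\tau$, and put

$$X_i=T_iI(H_i\le\tau)-E\{T_iI(H_i\le\tau)\}.$$

For a given $N$, only periods meeting $[N/C_0,2N]$ are considered. They lie in boundedly many dyadic ranges. The values of $L,q,\tau$ in these ranges agree up to factors depending on $C_0$ and are denoted by the same letters. An interval $J$ as in the statement meets at most $l_0=\lceil Cb_N/L\rceil=N^{6\eta+o(1)}$ periods.

Since $ar=1+\kappa$ and $L/\tau^2\le N^{-2\eta}$, Step 1 yields

$$N\alpha(q)\le N^{-\kappa-\phi/2},\qquad P(H_i>\tau)\le LN^{-1-\kappa+3r\eta},\qquad EH_i^2I(H_i>\tau)\le LN^{-\phi/2}.\tag{4.3}$$

The last bound comes from integrating (4.2). It shows that the centring constant of $X_i$ is at most $LN^{-\phi/2}/\tau$ in absolute value, so $l_0$ of these constants add up to at most $\tau$. Together with the expansion of $\operatorname{Var}S(L-q)$, it also gives

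$$\operatorname{Var}X_i=\sigma^2L\{1+O(N^{-2\eta})\}.\tag{4.4}$$

Call a sequence of events *rare* if their probabilities, multiplied by $N^\kappa$, are summable in $k$. The following are rare.

* Some $H_i$ exceeds $\zeta\lambda_N$. By (4.2), the probability is at most $CN^{-2}+CN\Lambda(c\zeta\lambda_N)$, and (4.1) applies.
* The oscillation of $S$ on some gap exceeds $N^{a-8\eta}$. The probability is at most $CN^{-2}+N^{-\kappa-\gamma+(6+8r)\eta+o(1)}$.
* Two bad periods have indices differing by at most $l_0$. By (4.3), the probability is at most

$$C\frac NLl_0\big\{(LN^{-1-\kappa+3r\eta})^2+\alpha(q)\big\}\le CN^{-\kappa-\phi/2}.$$

*Step 3: the neighbourhood of a bad period.* Apply Lemma 2 successively, with $\mathcal A$ generated by the earlier $X_i$ and the earlier auxiliary uniform variables. This gives independent $X_i^*$, distributed as the $X_i$, with $E|X_i-X_i^*|\le C\tau\alpha(q)$. Hence

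$$P\Big(\sum_i|X_i-X_i^*|>\tau\Big)\le CN\alpha(q),\tag{4.5}$$

and this event is rare.

Let $U_i^\pm=\max_{l\le l_0}|X_{i\pm1}+\dots+X_{i\pm l}|$, using only the periods under consideration. The variances of the summands total at most $Cb_N$, and $\tau\lambda_N=o(b_N)$. Bernstein's maximal inequality for the $X_i^*$, together with (4.5), gives

$$P(U_i^\pm>\zeta\lambda_N)\le2e^{-c\zeta^2\ln N}+CN\alpha(q)\le CN^{-c_1},$$

where $c_1>0$ does not depend on $\eta$.

A gap separates the errors that determine $H_i$ from those that determine $U_i^+$, and likewise for $U_i^-$. Therefore

$$\sum_iP(H_i>\tau,\ U_i^\pm>\zeta\lambda_N)\le CN^{-\kappa+3r\eta-c_1}+CN\alpha(q).$$

For $\eta<c_1/(6r)$, it is thus rare that some bad period has $\max(U_i^+,U_i^-)>\zeta\lambda_N$.

*Step 4: the Wiener process.* Apply Lemma 3 to the $X_i^*$ of each dyadic range separately, with independent auxiliary randomness. The resulting $X_i^\circ$ are all independent. The largest difference of partial sums within a range exceeds $\tau N^{\eta/2}$ with probability at most $CN^{1-\nu\eta/2}$, so this event is rare.

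Let $W$ have increment $X_i^\circ(L/\operatorname{Var}X_i)^{1/2}$ over period $i$, and complete it with independent Brownian bridges and an independent initial segment. Outside rare events, $W$ oscillates by at most $\tau$ on each period and by at most $C\lambda_N$ on each $J$. By (4.4), $X_i^\circ$ is the increment of $\sigma W$ multiplied by a factor $1+O(N^{-2\eta})$, which is constant on each dyadic range.

Let $\Omega_k$ be the complement of all the rare events above. On $\Omega_k$, consider any run of consecutive periods meeting $J$. The sum of the $X_i$ over the run differs from the increment of $\sigma W$ by at most $N^{a-3\eta/2+o(1)}$. It differs from the increment of $S$ by at most $N^{a-2\eta+o(1)}$, plus $H_i$ if the run contains a bad period $i$.

If $J$ meets no bad period, $S$ oscillates by $O(\tau)$ on each period meeting $J$, and the first inequality in (2.2) follows. Otherwise $J$ meets exactly one bad period $i$. The sum over any run is then at most $2U_i^-+2U_i^++C\tau\le5\zeta\lambda_N$ in absolute value, and $H_i\le\zeta\lambda_N$. Both $S$ and $W$ therefore oscillate by at most $C\zeta\lambda_N$ on $J$, with $C$ depending only on $\sigma$. Starting from a smaller $\zeta$ gives the second inequality. ∎

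### PROOF OF PROPOSITION 2.

Let $\varpi_n=b_n^{-1}+\sup_{|x-x'|\le Ch_n}|f(x)-f(x')|$. Write $t=nF(x)+b_nf(x)w$, and for $|w|\le2$ define $v(w)$ by $F(x+h_nv(w))=(t-1)/(n-1)$. Uniformly in $x\in A$,

$$v(0)=O(b_n^{-1}),\qquad v'(w)=\frac{nf(x)}{(n-1)f(x+h_nv(w))}=1+O(\varpi_n).$$

Riemann sums then give $\Gamma_n(x)=f(x)\Gamma+O(\varpi_n)$, and $\Gamma$ is positive definite. Hence

$$Z_n(x)=\frac1{\sigma\sqrt{b_nf(x)}}\sum_t\psi_{n,x}\Big(\frac{t-nF(x)}{b_nf(x)}\Big)\epsilon_t,\tag{4.6}$$

where $\psi_{n,x}$ is supported in $[-2,2]$ and differs from $g\circ v$ by $O(\varpi_n)$ in total variation. Consequently,

$$\operatorname{TV}(\psi_{n,x}-g)\le C\varpi_n+\int_{-2}^2|g'(v(w))-g'(w)|\,dw.$$

The right side tends to zero uniformly, as is seen by approximating $g'$ in $L^1$ by continuous functions. Under A.6, the integrand is at most the variation of $g'$ on $[w-C\varpi_n,w+C\varpi_n]$. Fubini's theorem then bounds the right side by $C\varpi_n=O(n^{-c})$.

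Let $J=\{t:|t-nF(x)|\le2b_nf(x)\}$. This interval is admissible in Proposition 1 when $C_0$ is large. Integration by parts gives

$$|Z_n(x)|\le Cb_n^{-1/2}\operatorname{osc}_JS,\qquad|Z_n^\circ(x)|\le Cb_n^{-1/2}\operatorname{osc}_JW,$$

$$|Z_n(x)-Z_n^\circ(x)|\le Cb_n^{-1/2}\{\operatorname{osc}_J(S-\sigma W)+\operatorname{TV}(\psi_{n,x}-g)\operatorname{osc}_JW\}.$$

For small $\zeta$, (2.3) follows, with $r_n=O(n^{-c})$ under A.6.

Any fixed nondegenerate interval $B\subset A$ contains $c/h_n$ points at which the values of $Z_n^\circ$ are independent standard normal variables. So, for either sign and $0<\beta<1$,

$$P\Big(\sup_B(\pm Z_n^\circ)\le\beta\sqrt{2\ln(1/h_n)}\Big)\le\exp(-n^c).\tag{4.7}$$

It may therefore be assumed that $\sqrt{\phi\ln n}<M_n^\circ\le C\sqrt{\ln n}$ on $\Omega_k$. The first alternative in (2.3) then holds at a maximizer of $|Z_n^\circ|$, so $M_n\ge M_n^\circ-r_n$. Either alternative gives $|Z_n(x)|\le M_n^\circ+r_n$. This proves (2.4). ∎

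### PROOF OF PROPOSITION 3.

*Step 1: properties of the field.* For $z=(s,y)$ and a function $\psi$, write $\psi_z(t)=e^{-y/2}\psi(e^{-y}(t-s))$. The field $G$ has unit variance, and its law is invariant under the maps

$$(s,y)\mapsto(s_0+e^{y_0}s,\ y_0+y).$$

All estimates below are made on a fixed strip $|y|\le C$. There $\|g_z-g_{z'}\|_2\le C|z-z'|$, and parts of the field separated horizontally by a large enough constant are independent.

By the Dudley and Borell inequalities, any centred Gaussian field with this Lipschitz bound satisfies

$$P(\text{its oscillation on a given square of side }d\text{ exceeds }xd)\le Ce^{-cx^2}.\tag{4.8}$$

On a square of side $1/u$, regress $G$ on its value $\xi$ at a corner. Then $\sup|G|\le|\xi|+Y/u$, where $Y$ is independent of $\xi$ and has the tail bound (4.8). Hence

$$P(\sup|G|>u)\le P(Y>u^2/2)+Cu^{-1}e^{-u^2/2}Ee^Y\le Cu^{-1}e^{-u^2/2}.$$

Covering a unit square by such squares gives, using only A.1,

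$$P\Big(\sup_{\text{unit square}}|G|>u\Big)\le Cue^{-u^2/2},\qquad u\ge1.\tag{4.9}$$

Put $\omega=\|g'\|_2$ and $\omega'=\|g/2+tg'\|_2$, both positive. Since $g$ is even or odd, the functions

$$e_0=g,\qquad e_1=-g'/\omega,\qquad e_2=-(g/2+tg')/\omega'$$

are orthonormal. The partial derivatives of $z\mapsto g_z$ in $L^2$ are $\omega e^{-y}(e_1)_z$ and $\omega'(e_2)_z$. A compactly supported $\psi$ of bounded variation satisfies $\|\psi_z-\psi\|_2^2\le C\|\psi_z-\psi\|_1\le C|z|$. Therefore A.6 implies

$$g_z=e_0+\omega se_1+\omega'ye_2+O(|z|^{3/2})\quad\text{in }L^2.\tag{4.10}$$

For $z\ne z'$, the supports of $g_z$ and $g_{z'}$ differ, so $g_z\ne\pm g_{z'}$. Invariance, (4.10) and compactness give

$$1-|\langle g_z,g_{z'}\rangle|\ge c\min(1,|z-z'|^2).\tag{4.11}$$

Finally, for a standard normal pair with correlation $\varrho$ and $v>0$,

$$P(\xi>v,\xi'>v)\le\bar\Phi(v)\exp\{-v^2(1-\varrho)/4\}.\tag{4.12}$$

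Indeed, for $|\varrho|<1$ the left side equals $2P(v<\xi<\xi')$, which is at most $2\bar\Phi(v)\bar\Phi\big(v\sqrt{(1-\varrho)/(1+\varrho)}\big)$.

*Step 2: three exceedance probabilities.* Put $\vartheta(u)=(\omega/\pi)e^{-u^2/2}$.

**LEMMA 4.** As $u\to\infty$, the following hold uniformly for $T\asymp u$, with $s$ ranging over $[0,T]$.

(a) $P(\max_s|G(s,0)|>u)=T\vartheta(u)\{1+O(u^{-1/16})\}$.

(b) For $0\le d\le1/u$,

$$P\Big(\max_s\min_{|y|\le d}|G(s,y)|>u\Big)\ge T\vartheta(u)\{1-Cud-Cu^{-1/16}\}.$$

(c) For $|d|\le1$,

$$P\Big(\max_s\max_{y\in\{0,d\}}|G(s,y)|>u\Big)\ge T\vartheta(u)\{2\Phi(\omega'u|d|/2)-|d|-Cu^{-1/16}\}.$$

*Proof.* Put $\ell=u^{-7/8}$, $\ell'=u^{-15/16}$ and $\Delta=u^{-5/4}$. Call an event *negligible* if its probability is $O(u^C\exp\{-u^2/2-cu^{1/8}\})$. With the independent standard normal variables $\xi_i=\int e_i\,dW$, define

$$X(s)=\xi_0\cos\omega s+\xi_1\sin\omega s,\qquad\tilde G(s,y)=X(s)\cos\omega'y+\xi_2\sin\omega'y.$$

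The field $\tilde G$ has unit variance. By (4.10), $\|G(z)-\tilde G(z)\|_2\le C\ell^{3/2}$ on the cell $[0,\ell]\times[-\ell,\ell]$. For $X^*=\max_{[0,\ell]}X$ and $v>0$, polar coordinates give the classical formula

$$P(X^*>v)=\bar\Phi(v)+\frac{\omega\ell}{2\pi}e^{-v^2/2}.\tag{4.13}$$

The following two events are negligible.

$(\mathrm N_1)$ In $[0,T]\times[-1,1]$, $|G|>u$ at two points which are at least $\ell'$ apart or at which $G$ has opposite signs.

$(\mathrm N_2)$ At some point of the cell, $\max(|G|,|\tilde G|)>u$ and $|G-\tilde G|>\Delta$.

To see this, take a grid of mesh $u^{-4}$, which has $O(u^9)$ points. By (4.8), outside a negligible event both fields are within $u^{-2}$ of their values at the nearest grid point. Union bounds over the grid therefore suffice.

For $(\mathrm N_1)$, use (4.11), (4.12) and $u^2\ell'^2=u^{1/8}$. For $(\mathrm N_2)$, let $\xi,\xi'$ be the two fields at a grid point, in either order, and let $\varsigma=\|\xi-\xi'\|_2\le Cu^{-21/16}$. Then

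$$\xi'-\xi=-\varsigma^2\xi/2+\xi'',$$

where $\xi''$ is independent of $\xi$ and has variance at most $\varsigma^2$. The event $|\xi|>2u$ is negligible. Off it, the first term is $o(\Delta)$. Finally, $P(|\xi''|>\Delta/2)\le2e^{-cu^{1/8}}$, independently of the event $|\xi|>u-u^{-2}$.

The upper bound in (a) follows by covering $[0,T]$ with $\lceil T/\ell\rceil$ cells and using $(\mathrm N_2)$ and (4.13) with $v=u-\Delta$.

For the lower bounds, take $\lfloor T/(\ell+\ell')\rfloor$ cells separated by $\ell'$, and note that $\ell'/\ell=u^{-1/16}$. Outside $(\mathrm N_1)$, exceedances occur for at most one cell and one sign. It is thus enough to bound the probability for one cell and the positive sign from below by $(\omega\ell/2\pi)e^{-u^2/2}$ times the asserted factor. By $(\mathrm N_2)$, this may be done for $\tilde G$ at the level $v=u+\Delta$.

For (b), let $\Delta'=\Delta+Cd(1+|\xi_2|)$. Since $ud^2\le d$, the inequality $X(s)>u+\Delta'$ implies $\tilde G(s,y)>v$ for all $|y|\le d$. Conditioning on $\xi_2$ in (4.13),

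$$P(X^*>u+\Delta')\ge\frac{\omega\ell}{2\pi}e^{-u^2/2}\{1-E(u\Delta'+\Delta'^2/2)\}.$$

This proves (b). The case $d=0$ completes (a).

For (c), suppose first that $|d|\le\ell'$. Put $\beta=\omega'|d|$ and $a=v\beta=O(u^{1/16})$. Up to the sign of $\xi_2$, the event for $\tilde G$ is $X^*>\min(v,v')$, where $v'=(v-\xi_2\sin\beta)/\cos\beta$. On $|\xi_2|\le u^{1/8}$,

$$v'^2/2=v^2/2-a\xi_2+a^2/2+O(1/u).$$

Now $E\max(1,e^{a\xi_2-a^2/2})=2\Phi(a/2)$, and the set $|\xi_2|>u^{1/8}$ contributes $O(1/u)$ to this expectation. So (4.13) gives (c).

If $|d|>\ell'$, exceedances on the two lines are disjoint outside $(\mathrm N_1)$. By (a) and invariance, their probabilities add up to $T\vartheta(u)(1+e^{-d})\{1+O(u^{-1/16})\}$. Since $1+e^{-d}\ge2-|d|$, (c) follows again. ∎

*Step 3: the curves, and proof of (2.5).* Write $u_n=u_n(\mu)$ and $u=u_N\asymp\sqrt k$. By invariance, the processes $Z_n^\circ(x)$, $N\le n\le3N$, have the joint law of $G(s,y_n(s))$, where

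$$s=nF(x)/b_N,\qquad y_n(s)=\ln\{b_nf(x)/b_N\}.$$

Here $s$ ranges over an interval $A_n$ of length of order $1/h_N$, and

$$|y_n|\le C,\qquad|y_n'|\le Ch_N,\qquad e^{-y_n(s)}ds=dx/h_n.\tag{4.14}$$

Let $n<n'$, $t=\ln(n'/n)$ and $s\in A_n\cap A_{n'}$. If $x$ corresponds to $(n,s)$, then

$$y_{n'}(s)-y_n(s)=\ln(b_{n'}/b_n)+\ln f\big(F^{-1}(e^{-t}F(x))\big)-\ln f(x).$$

By A.2 and A.6, this difference is $O(t)$, and

$$y_{n'}(s)-y_n(s)=t\{D(x)+o(1)\},\qquad0\le u_{n'}-u_n\le Ct/u,\tag{4.15}$$

where $o(1)$ is uniform as $N\to\infty$ and $t\to0$.

Cut the $s$-axis into intervals of length $u$. Remove a stretch of constant length from each, so that the fields above the remaining *pieces* are independent. On each interval, $y_n$ varies by $O(uh_N)\le u^{-4}$. By (4.8), outside an event of probability $O(e^{-ck^2})$, replacing $y_n$ by a constant on every interval changes $G$ by at most $u^{-2}$. Such a change of level multiplies $\vartheta$ by $1+O(1/u)$. The curves may therefore be treated as horizontal on each interval.

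A piece of length $T$ at height $y$ is equivalent to one of length $Te^{-y}$ at height zero. Call $Te^{-y_n}\vartheta(u_{n'})$ its *weight*. Since $\vartheta(u_n)=h_n\mu/|A|$, (4.14) and (4.15) show that, for $n\le n'$,

$$\text{the pieces in }A_n\cap A_{n'}\text{ have total weight }\mu\{1+O(t+1/u)\}.\tag{4.16}$$

Each weight is $O(N^{-c})$. Taking $n'=n$, independence and Lemma 4(a) give the upper bound in (2.5).

For the lower bound, apply Lemma 4(a) to the full intervals that meet $A_n$. Then use the Gaussian correlation inequality (24): for a centred Gaussian law, an intersection of symmetric convex sets has probability at least the product of their probabilities.

*Step 4: proof of (2.6).* All the curves lie in $O(1/h_N)$ unit squares, and $u_n\ge u$. Hence (4.9) gives the upper bound $Cu\mu$.

By A.7, there are $\delta>0$ and a finite union of intervals $A'\subset A$ with $|A'|\ge0.9|A|$ on which $|D|\ge2\delta$. By (4.15), for every sufficiently small $t_0$,

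$$|y_{n'}(s)-y_n(s)|\ge\delta t\qquad\text{when }x\in A',\ t\le2t_0.\tag{4.17}$$

Let $B$ be one of the intervals of $A'$, and put $n_i=\lceil Ne^{i/u}\rceil$ for $0\le i\le t_0u$. Consider the points $(s,y_{n_i}(s))$ with

$$s\in u^{-1}\mathbb Z\cap\bigcap_{i'}(n_{i'}/b_N)F(B).$$

For small $t_0$, their number is of order $u^2/h_N$. By (4.17), they are $c/u$-separated.

Let $\Xi$ count those at which $G>u_{2N}$. Then $E\Xi\asymp u\mu\to0$. By (4.11), (4.12) and independence at large distances,

$$E\Xi^2\le(E\Xi)^2+E\Xi\,\max_z\sum_{z'}e^{-cu^2|z-z'|^2}\le CE\Xi.$$

Thus $P(\Xi>0)\ge(E\Xi)^2/E\Xi^2\ge cu\mu$.

*Step 5: proof of (2.7).* Now let $n_i=\lceil Ne^{i/(u\mu)}\rceil$, and note that $\mu u^{-1/16}\to0$.

On a piece contained in $A_{n_i}\cap A_{n_{i+1}}$, all the curves $y_n$ with $n_i\le n\le n_{i+1}$ lie in a horizontal band of half-width $d=C/(u\mu)$. If $M_n^\circ\le u_n$ for one such $n$, the event of Lemma 4(b), for this band and the level $u_{n_{i+1}}$, occurs on none of these pieces. By (4.16) and independence, this has probability at most

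$$\exp\{-\mu(1-C/\mu-Cu^{-1/16})\}\le Ce^{-\mu}.$$

Summing over the $O(u\mu)$ values of $i$ gives the upper bound.

For the lower bound, let $E_i=\{M_{n_i}^\circ\le u_{n_i}\}$ for $0\le i\le t_0u\mu$. By (2.5), $P(E_i)\sim e^{-\mu}$.

Take $i<i'$ and $t=\ln(n_{i'}/n_i)$. Apply Lemma 4(c) at the level $u_{n_{i'}}$ on every piece in $A_{n_i}\cap A_{n_{i'}}$, with $d=y_{n_{i'}}-y_{n_i}$. Always $|d|\le Ct$. By (4.17), $|d|\ge\delta t$ on pieces of total weight at least $\mu(0.9-Ct-C/u)$. Writing $\chi(w)=2\Phi(\omega'\delta w/2)-1$, one obtains

$$P(E_i\cap E_{i'})\le C\exp\{-\mu(1+0.9\chi(ut)-C_1t)\},$$

where $C_1$ does not depend on $t_0$. The error $O(e^{-ck^2})$ has been absorbed, since $\mu\le2\ln k$.

The function $\chi$ is concave and increases from $0$ to $1$. Hence $\chi(ut)\ge t/(4t_0)$ for $t\le2t_0$ and large $u$. Choosing $t_0\le1/(40C_1)$ makes $C_1t\le0.1\chi(ut)$.

Also $\chi(w)\ge\min(cw,3/4)$ and $ut\ge(i'-i)/(2\mu)$. Therefore

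$$\sum_{i'>i}P(E_i\cap E_{i'})\le Ce^{-\mu}\Big(\sum_{l\ge1}e^{-cl}+u\mu e^{-0.6\mu}\Big)\le Ce^{-\mu},$$

because $u\asymp\sqrt k$ and $\ln k\le\mu\le2\ln k$. The second moment inequality gives $P(\bigcup_iE_i)\ge cu\mu e^{-\mu}$. ∎

### PROOF OF THEOREM 1.

For $N\le n<2N$, the rescaled curves lie in $O(1/h_N)$ unit squares; this uses only A.2 and A.3. By (4.9) and the Borel–Cantelli lemma,

$$\limsup M_n^\circ/\sqrt{2\ln(1/h_n)}\le1\quad\text{almost surely.}$$

Combining this with (4.7) and (2.3), for each fixed nondegenerate interval $B\subset A$ and either sign,

$$\sup_B(\pm Z_n)\big/\sqrt{2\ln(1/h_n)}\to1\quad\text{almost surely.}\tag{4.18}$$

The estimator reproduces polynomials of degree $p$. Taylor's formula and the Riemann sum approximation in the proof of Proposition 2 thus give, uniformly on $A$,

$$E\hat m_n^{(j)}(x)-m^{(j)}(x)=h_n^{p+1-j}\{B_jm^{(p+1)}(x)+o(1)\}.\tag{4.19}$$

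Divide $A$ into finitely many intervals on which $m^{(p+1)}$ and $f^{-1/2}$ vary by at most $1/l$. Apply (4.18) with both signs on each interval, and then let $l\to\infty$. ∎

### PROOF OF THEOREM 2.

Put $V_n=c_0h_n^{-1}\exp(-M_n^2/2)$, and define $V_n^\circ$ in the same way from $M_n^\circ$. The events in (i) and (ii) are $V_n<\mu_n$ and $V_n>\mu_n$. By (2.4),

$$V_n/V_n^\circ=1+O(n^{-c})\quad\text{almost surely.}\tag{4.20}$$

Part (iii) follows from (4.20) and (2.5).

The events in (2.6) and (2.7) depend only on the increments of $W$ over $[N/C_0,2N]$. They are therefore independent when $k$ runs through a residue class modulo a suitable fixed integer. So they occur infinitely often with probability $0$ or $1$ according as their probabilities are summable or not.

The following fact will also be used: if $a_k\ge0$ is nonincreasing and $\sum\sqrt k\,a_k<\infty$, then $a_k=O(k^{-3/2})$.

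(i) The series behaves like $\sum_k\sqrt k\,\mu_N$.

If it converges, put $\bar\mu_k=\max(2\mu_N,k^{-2})$, which is eventually at most $1/k$. By (2.6), eventually $V_n^\circ\ge\bar\mu_k$ for all $n\in[N,2N)$. Then (4.20) gives $V_n\ge\mu_n$ eventually.

If it diverges, put $\bar\mu_k=\min(\mu_{2N}/2,1/k)$. By the fact above, $\sum\sqrt k\,\bar\mu_k=\infty$, and the terms with $\bar\mu_k<k^{-2}$ may be discarded. By (2.6), for infinitely many $k$ some $n\in[N,2N)$ has $V_n^\circ<\bar\mu_k\le\mu_n/2$. Hence $V_n<\mu_n$ infinitely often.

(ii) The series behaves like $\sum_k\sqrt k\,\mu_Ne^{-\mu_N}$.

If it converges, put $\bar\mu_k=\min(\mu_N-1,2\ln k)$, which is eventually at least $\ln k$. By (2.7), eventually $V_n^\circ<\bar\mu_k$ for all $n\in[N,2N)$. Then (4.20) gives $V_n<\bar\mu_k+1\le\mu_n$ eventually.

If it diverges, put $\bar\mu_k=\max(\mu_{2N}+1,\ln k)$. Again $\sum\sqrt k\,\bar\mu_ke^{-\bar\mu_k}=\infty$, and the terms with $\bar\mu_k>2\ln k$ may be discarded. By (2.7) and (4.20), infinitely often $V_n>\bar\mu_k-1\ge\mu_n$.

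Finally, if $\phi>1/(2p+3)$, then by (4.19) the change of centring alters $M_n$ by $O(\sqrt{nh_n^{2p+3}})=O(n^{-c})$. This preserves (4.20), which is the only property of $M_n$ that was used. ∎

### PROOF OF THEOREM 3.

The law of each $V_n$ is the same as in the sequence model. Apply Proposition 2 with $\kappa=1$, so that the probabilities of the exceptional events are summable over $n$. Together with (2.5), this gives, for $0<\beta\le2$ and up to summable additive errors,

$$P\Big(V_n<\frac1{n(\ln n)^\beta}\Big)=\frac{1+o(1)}{n(\ln n)^\beta},\qquad P(V_n>\beta\ln n)=n^{-\beta+o(1)}.$$

Both series converge for $\beta>1$ and diverge for $\beta<1$. Since $M_n^2=2\ln(c_0/h_n)-2\ln V_n$, the first Borel–Cantelli lemma gives the two inequalities. The second gives equality for independent rows. The bound (1.3) then follows from (4.19). ∎

### PROOF OF PROPOSITION 4.

Choose $w_0$ with $g(w_0)\ne0$. For at least $cn$ indices $t$ there is $x_t^*\in A$ with $t=nF(x_t^*)+b_nf(x_t^*)w_0$. By (4.6), the coefficients in $Z_n(x_t^*)$ of the $\epsilon_i$ with $|i-t|\le cb_n$ have a common sign and absolute value at least $c_2b_n^{-1/2}$.

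(i) Here $R=Q$. Take $\kappa=0$ for the sequence and $\kappa=1$ for independent rows. By Fubini's and Karamata's theorems,

$$\sum_nn^\kappa\Lambda(\lambda_n)=E\Big\{|\epsilon_0|\sum_{n:\lambda_n<|\epsilon_0|}\frac{n^\kappa}{\lambda_n}\Big\}\le C+C\sum_nn^\kappa P(|\epsilon_0|>\lambda_n).$$

Fix any $H>0$ and put $\pi_n=P(|\epsilon_0|>H\lambda_n)$. If the left side is infinite, regular variation gives $\sum n^\kappa\pi_n=\infty$.

For each index $t$ above, consider the event that $|\epsilon_t|>H\lambda_n$ and that the rest of $Z_n(x_t^*)$ is at most $\sqrt{\ln n}$ in absolute value. That rest is independent of $\epsilon_t$ and has bounded variance. So each event has probability between $\pi_n/2$ and $\pi_n$, and the intersection of two has probability at most $\pi_n^2$. The second moment inequality gives

$$P\big(M_n>(c_2H-1)\sqrt{\ln n}\big)\ge c\min(1,n\pi_n).$$

For independent rows, these events are independent and their probabilities have an infinite sum. In the sequence model, the same holds along $n=2^k$ with $k$ in a suitable residue class. Since $H$ is arbitrary, (i) follows.

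(ii) As $\theta<\theta^*$, there is $0<\gamma<\theta/\delta$ with $(1+\gamma)/(1+\theta)>a=(1-\phi)/2$. For $l\in\{1,2,4,\dots\}$ and $t\in\mathbb Z$, take independent symmetric $\xi_{l,t}\in\{0,\pm1\}$ with $P(\xi_{l,t}\ne0)=l^{-1-\theta}$, and put

$$\epsilon_t=\sum_ll^\gamma\sum_{i=0}^{l-1}\xi_{l,t-i}.$$

The $l$th term has $L^\delta$ norm $O(l^{\gamma-\theta/\delta})$, so $E|\epsilon_0|^\delta<\infty$.

The variables $\xi_{l,i}$ shared by $\{\epsilon_t:t\le0\}$ and $\{\epsilon_t:t\ge q\}$ all vanish with probability $1-O(q^{-\theta})$. Given this event, the two families are independent. Thus $\alpha(q)=O(q^{-\theta})$. The covariances are nonnegative, and they are summable by Lemma 1, so $0<\sigma^2<\infty$.

Take a dyadic $l\asymp n^{\min\{1/(1+\theta),\,3a/2\}}$, so that $l=o(b_n)$. With probability at least $c$, $\xi_{l,t}\ne0$ for one of the indices $t$ above. Its coefficient in $Z_n(x_t^*)$ has absolute value at least $c_2l^{1+\gamma}b_n^{-1/2}\ge n^c$. Condition on all the $|\xi_{l',i}|$ and on all the other signs. Then $|Z_n(x_t^*)|\ge n^c$ with probability at least $1/2$. ∎

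### PROOF OF THEOREM 4.

Since $|v_t-v_{t-1}|\le C/b_n$, the matrix of the normal equations, divided by $b_n$, is $(1-\rho)^2\Gamma_n(x)+O(b_n^{-1})$. The coefficient of $Y_{t,n}$ on their right side is

$$K(v_t)(\vec v_t-\rho\vec v_{t-1})-\rho K(v_{t+1})(\vec v_{t+1}-\rho\vec v_t)=(1-\rho)^2K(v_t)\vec v_t+O(b_n^{-1}).$$

It vanishes outside the window $J$ used in the proof of Proposition 2. The factors $(1-\rho)^2$ cancel, and so, uniformly in $x\in A$ and $-1\le\rho\le\rho_0$,

$$h_n^j|\hat m_{n,\rho}^{(j)}(x)-\hat m_n^{(j)}(x)|\le Cb_n^{-2}\sum_{t\in J}(1+|\epsilon_t|).$$

The quantile function of $\big||\epsilon_t|-E|\epsilon_t|\big|$ is at most $Q+E|\epsilon_0|$, hence at most $CQ$ near zero. So (4.2) also holds for the sequence $|\epsilon_t|-E|\epsilon_t|$, for large $x$ and with other constants.

Apply it with $l=\lceil b_N\rceil$ and $x=b_N$ to the $O(N/b_N)$ consecutive intervals covering $[0,2N]$. The total probability is at most $CNb_N^{-\nu}+CN\Lambda(cb_N)$, which is summable in $k$ by (4.1). Hence $\sum_{t\in J}|\epsilon_t|=O(b_n)$ uniformly, almost surely, and (3.1) follows.

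The standardized difference between the two estimators is $O(b_n^{-1/2})$. It affects neither the expansion in Theorem 1 nor (4.20), which proves the remaining assertions. ∎
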